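# Layerwise Approximate Linearity Is Necessary for Transfer Learning under Symmetric Convex and Sparsity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning rests on an assumption that links the target parameter to $K$ source parameters. Lin et al. (2024) proposed the *approximate-linear* assumption as a weaker alternative to earlier ones. We prove that a layerwise form of it is necessary. We consider Gaussian linear models with $p$ features, bounded parameters and well-conditioned designs. The similarity assumption may be any convex constraint that ignores the order and signs of the features, combined with $J$ sparsity constraints, or any union of such classes. The source parameters then determine $O(\log p)$ layers of features. On each layer the target is a linear combination of the sources, up to a residual whose total estimation cost is $O\{K(J+1)\}$ times the minimax risk.

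We also construct one estimator whose risk, under every such assumption, is at most of order $J+1$ times the minimax risk plus $K\log(pN)/n$. Here $n$ is the target sample size and $N$ is the total sample size. This upper bound requires each source to have either $2p$ observations, or a known covariance matrix and $\log(ep)$ observations. The additive term cannot be improved when $K\le p^{1/2}$, $K\log p\le n\le p$, and the source sample sizes are polynomial in $p$ and at least $p^3$.

## 1. INTRODUCTION

Many regression problems have far more features than observations. The sentencing study of Lin et al. (2024) is typical. Each court document is represented by 1,536 embedding coordinates, whereas the rarest offence has only 112 cases. Related offences have thousands of cases, and transfer learning tries to use such source datasets to estimate the target model.

This requires an assumption linking the target parameter $\beta\in\mathbb R^p$ to the source parameters $B=(\beta^{(1)},\dots,\beta^{(K)})$. The *vanishing-difference* assumption asks that some contrasts $\beta-\beta^{(k)}$ be small (Li et al., 2022; Tian and Feng, 2023). The *low-rank* assumption places all parameters in a small subspace (Du et al., 2021; Tripuraneni et al., 2021). Lin et al. (2024) argued that both are too restrictive. They introduced the *approximate-linear* assumption $\beta=Bw+\delta$ with a small residual $\delta$, and built profiled transfer learning (PTL) on it.

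This sequence of relaxations leaves two questions. How much further can the assumption be weakened while transfer remains possible? And must the analyst know which assumption holds, given that each comes with its own estimator?

We answer both questions for Gaussian linear models and a family of assumptions that we call admissible. It is generated by all convex constraints on $(B,\beta)$ that ignore the order and signs of the features, together with $J$ sparsity constraints. It contains the three assumptions above. There are three results.

1. **Necessity.** Whenever an admissible assumption has small minimax risk, the target is approximately linear in the sources at every level of sparsity. The weight vector may change with the level, and $O(\log p)$ weight vectors always suffice. A single one does not.
2. **One estimator for all assumptions.** Suppose each source is large or has a known covariance matrix, as in (C2) below. Then a clipped version of PTL attains the minimax risk of every admissible assumption, up to a factor $C(J+1)$ and an additive term of order $K\log(pN)/n$. The constant $C$ does not depend on $K$. To the same accuracy, the minimax risk is given by one deterministic formula.
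3. **The price of adaptation.** With polynomially large sources, in the range of Theorem 5, an additive term of order $\min\{1,K\log(p/K)/n\}$ is unavoidable even among convex assumptions.

Earlier work on adaptive transfer fixes the form of the assumption and treats its radii or its informative sources as unknown (Li et al., 2022; Hanneke and Kpotufe, 2022). Chakraborty and Maity (2026) quantify that cost for Euclidean contrasts, and He et al. (2024) let transferability vary across features. Zhao (2019) learns a general coordinatewise rule for normal means with one auxiliary sequence. General theories for convex parameter sets take the set as known (Donoho, 1994; Juditsky and Nemirovski, 2020). We know of no earlier result that derives a linear representation from the mere possibility of transfer.

Several of our tools are borrowed. The duality step is that of optimal recovery (Donoho, 1994). The lower bound follows the hardest-subproblem idea of Donoho et al. (1990), with the logarithmic weights familiar from Slope (Bellec et al., 2018). The layers use volumetric spanners (Bhaskara et al., 2023), removed repeatedly as in Agarwal et al. (2008). The selection step follows Birgé and Massart (2001). The hard example in Theorem 5 is modelled on the twisted sums of Kalton and Peck (1979).

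Section 2 gives the structure theorem and the estimator. Section 3 gives the risk bounds, Section 4 three examples, and Section 5 the remaining questions. Proofs are in the Appendix.

**Notations.** Write $\|\cdot\|$ for the Euclidean norm. For $x\in\mathbb R^p$, let $x_{(m)}$ be the $m$th largest of $|x_1|,\dots,|x_p|$, with $x_{(m)}=0$ for $m>p$. Let $\operatorname{clip}(x,t)$ truncate each coordinate to $[-t,t]$. For $m\ge1$ put
$$\lambda(m)=\log\{ep/(m\wedge p)\},$$
and set $0\cdot\lambda(0)=0$. Then $\lambda(m)\ge1$ is nonincreasing and $m\lambda(m)$ is nondecreasing. Throughout, $p\ge25$, $K\ge1$, $L=\lfloor\log_3p\rfloor$ and $m_\ell=3^\ell$. The constants $c,C$, and those hidden in $\lesssim$, depend only on $C_{\min}$ and $C_{\max}$ in (C1).

## 2. MULTISCALE TRANSFER LEARNING FOR HIGH DIMENSIONAL LINEAR MODEL

### *2.1. Target and Source Models*

We observe $K+1$ independent datasets, each with i.i.d. observations:
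$$
Y_i=X_i^\top\beta+\varepsilon_i\quad(i\le n),\qquad
Y_i^{(k)}=X_i^{(k)\top}\beta^{(k)}+\varepsilon_i^{(k)}\quad(i\le n_k,\ k\le K).
$$
The covariates have covariance matrices $\Sigma,\Sigma_k$, and the errors have variances $\sigma^2,\sigma_k^2$. Put $N=n+\sum_kn_k$.

Collect the parameters in $Z=(B,\beta)\in\mathbb R^{p\times(K+1)}$. Its $j$th row is $z_j=(b_j,\beta_j)$, where $b_j\in\mathbb R^K$ holds the source coefficients of feature $j$. We always take $Z$ in the set $\Theta_0$ of matrices whose columns have norm at most one. On $\mathbb R^K$ we use the dual pair of norms
$$
\|b\|_+^2=\sum_kn_kb_k^2,\qquad \|w\|_-^2=\sum_kw_k^2/n_k .
$$

A similarity assumption is a set $\Theta\subset\Theta_0$. Its minimax risk is
$$
R(\Theta)=\inf_{\tilde\beta}\sup_{Z\in\Theta}E\|\tilde\beta-\beta\|^2 .
$$
The covariance matrices and error variances are held fixed here. The competing estimators may therefore use them, as well as $\Theta$ and all the raw data.

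### *2.2. Admissible Similarity Assumptions*

Renumbering the features permutes the rows of $Z$. Reversing the sign of a feature changes the sign of its row. We study assumptions that depend on neither convention.

**Definition 1.** A *sparsity constraint* has the form $(g(z_1),\dots,g(z_p))\in\mathcal D$. Here $g$ is a seminorm on $\mathbb R^{K+1}$, and $\mathcal D\subset[0,\infty)^p$ is any set closed under permuting and decreasing coordinates. An *elementary class of order $J$* is a convex subset of $\Theta_0$, invariant under signed row permutations, intersected with at most $J$ sparsity constraints. A class is *admissible of order $J$* if it is a nonempty union of elementary classes of order $J$.

The usual assumptions are admissible.

- The vanishing-difference class $\|\beta\|_0\le s$, $\max_{k\in\mathcal A}\|\beta-\beta^{(k)}\|_1\le h$ has order 1. With $\ell_q$ contrasts, $0\le q<1$, it has order $|\mathcal A|+1$.
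- A rank bound on $Z$ has order 0, since it is a union over subspaces containing all rows.
- The condition that $\|\beta-Bw\|_1\le h$ for some $w$ in a given set has order 0. A bound on $\|\beta-Bw\|_0$ raises the order by one. Joint sparsity of the sources raises it by one, and separate sparsity by $K$.

The difficulty of a class will be measured by
$$
\rho(\Theta)=\sup\Big\{\|\beta\|^2:\ Z\in\Theta,\ \ \|b_j\|_+^2+n\beta_j^2\le\lambda(j)\ \text{ for all }j\Big\}.\tag{2.1}
$$
This is the squared size of the largest target that the assumption permits when every row stays below the noise level.

### *2.3. Multiscale Approximate Linearity*

For $1\le m\le p$ define
$$
a_m(Z)=\min_{w\in\mathbb R^K}\max\Big\{(\beta-Bw)_{(m)},\ \lambda(m)^{1/2}\|w\|_-\Big\},\qquad
\Psi(Z)=\sum_{m=1}^p\Big\{a_m(Z)^2\wedge\frac{\lambda(m)}n\Big\}.\tag{2.2}
$$
Thus $a_m$ is the accuracy with which a linear combination of the sources predicts all but $m-1$ coordinates of $\beta$. The second term in the maximum accounts for source noise. The sequence $a_m$ is nonincreasing. For $S\subset\{1,\dots,K\}$, define $\Psi_S$ in the same way with $w$ supported on $S$.

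The approximate-linear assumption controls every $a_m$ with the same $w$. In (2.2) the weights may depend on $m$. The next theorem shows that this is the only extra freedom needed.

**Theorem 1.** *If $\Theta$ is admissible of order $J$, then $\Psi(Z)\le8(J+1)\rho(\Theta)$ for every $Z\in\Theta$.*

The proof is in Appendix A. To restate the conclusion in the form used by PTL, define the cost of a residual by
$$
r(\delta)=\min_{T\subset\{1,\dots,p\}}\big\{\|\delta_{T^c}\|^2+|T|\lambda(|T|)/n\big\}.
$$
This is the usual oracle bound for estimating $\delta$ by sparse regression on the target data.

**Proposition 1.** *Each matrix $B$ determines a partition of the features into layers $G_0,\dots,G_L$, some possibly empty, with the following property. For every $\beta$ there are $w_0,\dots,w_L\in\mathbb R^K$ and $\delta\in\mathbb R^p$ such that*
$$
\beta_j=b_j^\top w_\ell+\delta_j\quad\text{for }j\in G_\ell,\qquad r(\delta)\le600K\,\Psi(B,\beta).\tag{2.3}
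$$

The proof is in Appendix B. Cutting each source into its $L+1$ layers gives $K(L+1)$ vectors. Equation (2.3) is exactly the approximate-linear model with those vectors as sources.

### *2.4. Clipped Profiled Transfer Learning*

Fixed layers lose a factor $K$ in (2.3). Our estimator avoids this loss by adding clipped linear combinations of the sources. We choose these from a finite library, which we now construct.

Put $H=(pN)^{1/2}$. For an integer $m\ge0$ let
$$\langle x\rangle_m=\max\{x_{(m+1)},\ \|x\|_\infty/H\}.$$
Thus $\langle x\rangle_m\le t$ means that at most $m$ entries of $x$ exceed $t$ in absolute value, and none exceeds $Ht$. Consequently,
$$
\langle x+y\rangle_{m+m'}\le\langle x\rangle_m+\langle y\rangle_{m'},\qquad \langle x\rangle_0=\|x\|_\infty.\tag{2.4}
$$

Given source estimates $\hat\beta^{(k)}$ and a set $S$, let $V$ be the span of $\{\hat\beta^{(k)}:k\in S\}$. Let $\Lambda$ be the lattice generated by an orthonormal basis of $V$ scaled by $1/(H\sqrt p)$. A *tolerance sequence* is a sequence $1=t_0\ge t_1\ge\dots\ge t_L\ge1/H$ of integer powers of two. For each such sequence and $1\le\ell\le L$, greedily choose a maximal subset $\mathcal N_\ell$ of the finite set
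$$\{v\in\Lambda:\langle v\rangle_{2m_\ell}\le4t_{\ell-1}\}$$
whose distinct elements satisfy $\langle v-v'\rangle_{2m_\ell}>2t_\ell$. The library $\mathcal L_S$ consists of the vectors
$$
\theta=\sum_{\ell=1}^L\operatorname{clip}(u_\ell,6t_{\ell-1}),\qquad u_\ell\in\mathcal N_\ell,\tag{2.5}
$$
over all tolerance sequences. Finally, put $\Delta(S,s)=(4|S|+3)\log(pN)+2s\lambda(s)$.

**Algorithm 1: Clipped PTL.**

*Step 1.* If $n_k\ge2p$, let $\hat\beta^{(k)}$ be the ordinary least squares (OLS) estimator. Otherwise let $\hat\beta^{(k)}=n_k^{-1}\Sigma_k^{-1}\sum_iX_i^{(k)}Y_i^{(k)}$.

*Step 2.* Build $\mathcal L_S$ for each $S$. For $\theta\in\mathcal L_S$, form the profiled responses $e_i(\theta)=Y_i-X_i^\top\theta$.

*Step 3.* Over all $(S,\theta,\delta)$ with $\theta\in\mathcal L_S$ and $\Delta(S,\|\delta\|_0)\le n/64$, minimize
$$
\sum_{i=1}^n\{e_i(\theta)-X_i^\top\delta\}^2+12C_{\max}\Delta(S,\|\delta\|_0).\tag{2.6}
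$$

*Step 4.* Output the projection $\hat\beta$ of the minimizing $\theta+\delta$ onto the unit ball. If no triple is feasible, output zero.

## 3. STATISTICAL PROPERTIES

### *3.1. Statistical Consistency*

We use two conditions.

- **(C1) (Gaussian Model)** Covariates and errors are independent, centered and Gaussian. The error variances and the eigenvalues of $\Sigma,\Sigma_1,\dots,\Sigma_K$ lie in a known interval $[C_{\min},C_{\max}]\subset(0,\infty)$.
- **(C2) (Source Information)** For each $k$, either $n_k\ge2p$, or $\Sigma_k$ is known and $n_k\ge\log(ep)$.

The covariance matrices may differ, and the target covariance is never assumed known. Condition (C2) provides an unbiased estimate of each source, which need not be consistent in Euclidean norm. The four sources in the data of Lin et al. (2024) have $n_k\ge2p$.

**Theorem 2.** *Assume (C1) and (C2). For every $Z\in\Theta_0$,*
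$$
E\|\hat\beta-\beta\|^2\lesssim\min_{S\subset\{1,\dots,K\}}\Big\{\Psi_S(Z)+\frac{(|S|+1)\log(pN)}n\Big\}.
$$
*The same bound holds for a variant of Algorithm 1 that uses $(pN)^{O(K)}$ arithmetic operations in expectation.*

The proof is in Appendices C and D. The theorem needs no similarity assumption. Sources outside $S$ enter only through $\log N$, so $K$ may exceed $n$. This provides the source selection that Lin et al. (2024) list as an open problem. For their model we obtain the following bound.

**Corollary 1.** *Assume (C1) and (C2). Suppose $Z\in\Theta_0$ satisfies $\beta=Bw+\delta$, $\max_k\|\beta^{(k)}\|_0\le s$, $\|\delta\|_0\le s_\delta$ and $\|\delta\|_1\le h$. Then*
$$
E\|\hat\beta-\beta\|^2\lesssim s\log p\Big(\sum_k\frac{|w_k|}{\sqrt{n_k}}\Big)^2+\Big\{\frac{s_\delta\log p}n\wedge h\Big(\frac{\log p}n\Big)^{1/2}\wedge h^2\Big\}+\frac{K\log(pN)}n .
$$

The proof is in Appendix E. The first term is at most $\|w\|^2\sum_ks\log p/n_k$, which is the source term of PTL. Neither the identification condition $B^\top\Sigma\delta=0$ nor an eigenvalue condition on $B^\top B$ is used. On the other hand, the PTL bound has $K/n$ without our logarithmic factor, and it does not require (C2).

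### *3.2. Minimax Lower Bound*

**Theorem 3.** *Assume (C1). Every admissible class, of any order, satisfies $R(\Theta)\ge c\rho(\Theta)$.*

The proof is in Appendix F. We can now state the main result. Say that $\Theta$ *involves only $S$* if membership of $Z\in\Theta_0$ in $\Theta$ does not depend on the sources outside $S$. This always holds for $S=\{1,\dots,K\}$.

**Theorem 4.** *Assume (C1), and let $\Theta$ be admissible of order $J$.*

*(i) Every $(B,\beta)\in\Theta$ has the layerwise representation (2.3), with $r(\delta)\lesssim K(J+1)R(\Theta)$.*

*(ii) Suppose also that (C2) holds and that $\Theta$ involves only $S$. Then*
$$
c\rho(\Theta)\le R(\Theta)\le\sup_{Z\in\Theta}E\|\hat\beta-\beta\|^2\lesssim(J+1)\rho(\Theta)+\frac{(|S|+1)\log(pN)}n .
$$
*The estimator $\hat\beta$ does not depend on $\Theta$, $J$ or $S$.*

Part (i) combines Theorem 1, Proposition 1 and Theorem 3. For part (ii), replace the sources outside $S$ by zero. The resulting matrix $Z^S$ lies in $\Theta$, and $\Psi_S(Z)=\Psi(Z^S)$. Theorems 1–3 then give the claim.

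For bounded $J$ and $K$, part (i) says that an admissible assumption permits consistent estimation only if it forces layerwise approximate linearity. This conclusion does not need (C2).

For bounded $J$ and arbitrary $K$, part (ii) identifies $\rho(\Theta)$ as the minimax rate whenever it dominates the additive term. If $J$ is bounded and the additive term tends to zero, Algorithm 1 is uniformly consistent whenever any estimator is.

### *3.3. The Price of Not Knowing the Assumption*

Learning one weight vector costs about $K/n$. The next theorem shows that the extra logarithm in Theorem 4 is needed, however large a multiplicative constant is allowed.

**Theorem 5.** *Assume (C1), $K\le n\le p$ and $\min_kn_k\ge p^3$. For every $\Gamma\ge1$ there are $c_\Gamma,C_\Gamma>0$, depending only on $\Gamma,C_{\min},C_{\max}$, with the following property. If $p\ge C_\Gamma K$, then for every estimator $\tilde\beta$ there is an elementary class $\Theta$ of order 0 such that*
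$$
\sup_{Z\in\Theta}E\|\tilde\beta-\beta\|^2\ge\Gamma R(\Theta)+c_\Gamma\Big\{1\wedge\frac{K\log(p/K)}n\Big\}.
$$

The proof is in Appendix G. Suppose in addition that $K\le p^{1/2}$, $K\log p\le n$ and $N$ is polynomial in $p$. Then Theorems 4 and 5 match. The additive price of adapting to all convex invariant assumptions is of exact order $K\log p/n$.

## 4. EXAMPLES

**Example 1 (computing the rate).** Consider the vanishing-difference class of Section 2.2, and put $n_{\mathcal A}=\sum_{k\in\mathcal A}n_k$. For $Z$ feasible in (2.1), let
$$\bar\beta=\Big(n\beta+\sum_{k\in\mathcal A}n_k\beta^{(k)}\Big)\Big/(n+n_{\mathcal A}).$$
The Cauchy–Schwarz inequality gives $\bar\beta_j^2\le\lambda(1)/(n+n_{\mathcal A})$. Also $\|\beta-\bar\beta\|_1\le h$ and $\|\beta-\bar\beta\|_\infty^2\le4\lambda(1)/n$. Summing over the support of $\beta$,
$$
\rho(\Theta)\lesssim\frac{s\log p}{n+n_{\mathcal A}}+\Big\{\frac{s\log p}n\wedge h\Big(\frac{\log p}n\Big)^{1/2}\wedge h^2\Big\}.
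$$
This is the rate of Li et al. (2022).

**Example 2 (one weight vector is not enough).** Let $K=1$, $p\ge6n$ and $n_1=\lceil p\log(ep)\rceil$. Consider the convex class
$$\Theta=\{Z\in\Theta_0:\|\beta\|_1\le n^{1/2},\ \|\beta-\beta^{(1)}\|_\infty\le p^{-1/2}\}.$$
A matrix feasible in (2.1) has $\|\beta\|_\infty\le2p^{-1/2}$, so $\rho(\Theta)\le2(n/p)^{1/2}$. Algorithm 1 is therefore consistent when $\log p\ll n\ll p$.

Now let $\beta_j=\beta_j^{(1)}=(8n)^{-1/2}$ for $j\le2n$. For $j>2n$, let $\beta_j=0$ and $\beta^{(1)}_j=(4p)^{-1/2}$. This matrix lies in $\Theta$. For every $w$ and every $\delta$ with $\|\delta\|_0\le n$,
$$\|\beta-w\beta^{(1)}-\delta\|^2\ge\{(1-w)^2+w^2\}/8\ge1/16 .$$
Hence $r(\beta-w\beta^{(1)})\ge1/16$ for all $w$, and the original approximate-linear assumption fails.

**Example 3 (symmetry alone is not enough).** Let $K=2$, $n\le p$ and $n_1=n_2=p^4$. For $\tau\in\{\pm1\}^p$ put
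$$z_j^\tau=p^{-1/2}\big(\cos(\pi j/p),\ \sin(\pi j/p),\ \tau_j\big).$$
Let $\Theta_\tau$ consist of the matrices whose rows all lie on the segments $[-z_j^\tau,z_j^\tau]$, $j\le p$. This class is invariant under signed row permutations and under shrinking rows.

On these segments, the third coordinate is a $p$-Lipschitz function of the first two. Project each row of the source OLS estimate onto the domain of this function, and apply the function. This gives $R(\Theta_\tau)\lesssim p^3/n_1=1/p$.

However, the matrices with rows $z_1^\tau,\dots,z_p^\tau$ all share the same $B$. Flipping one $\tau_j$ gives Kullback–Leibler divergence $O(n/p)$. By Assouad's lemma, every estimator has risk at least $c$ on some $\Theta_\tau$. Thus Theorem 4(ii) does not extend to arbitrary invariant classes.

## 5. CONCLUDING REMARKS

Within the admissible family, the approximate-linear model needs only one change to become general: its weights must be allowed to vary across $O(\log p)$ scales. One estimator then serves all these assumptions.

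Three questions remain. First, we do not know the best dependence on $J$. For separately sparse sources $J$ grows with $K$, so we obtain constant-factor optimality there only for bounded $K$. Second, our upper bound does not cover sources with unknown covariance and $n_k<2p$. Third, the library search is polynomial only for bounded $K$, and it is not proposed as a practical algorithm.

## Appendix A. Proof of Theorem 1

We may assume that $\Theta$ is elementary, with seminorms $g_1,\dots,g_J$. Fix $Z\in\Theta$. Put $\mu_\ell=2^\ell$, and let $\bar\ell$ be the largest integer with $2\mu_{\bar\ell}-1\le p$.

At each scale we find an average of rows that is hard to detect, and a weight vector dual to it. We limit how much each row is used, so that the averages from all scales fit into one member of $\Theta$.

*Step 1: choosing the averages.* We construct $y_0,\dots,y_{\bar\ell}\in\mathbb R^p$ in order. At stage $\ell$, discard the rows $j$ with $\sum_{i<\ell}|y_{ij}|>1$. For each seminorm $g_i$, also discard the $2(\mu_\ell-1)$ rows of $Z$ on which it is largest. Let $I_\ell$ be the set of remaining rows, and put
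$$\mathcal Y_\ell=\{y:\operatorname{supp}(y)\subset I_\ell,\ \|y\|_\infty\le1,\ \|y\|_1\le\mu_\ell\}.$$
Let $y_\ell$ attain
$$
\alpha_\ell=\max\{y^\top\beta/\mu_\ell:\ y\in\mathcal Y_\ell,\ \|B^\top y\|_+/\mu_\ell\le\lambda(\mu_\ell)^{1/2}\}\ge0 .
$$
Since $\sum_{i<\ell}\|y_i\|_1\le\mu_\ell-1$, at most $(2J+1)(\mu_\ell-1)$ rows are discarded at stage $\ell$. A row is not used again once its total weight exceeds one. Therefore
$$\sum_\ell|y_{\ell j}|\le2\quad\text{for every }j.\tag{A.1}$$

*Step 2: duality.* Consider the function
$$y^\top(\beta-Bw)/\mu_\ell+\lambda(\mu_\ell)^{1/2}\|w\|_- .$$
Its infimum over $w$ is $y^\top\beta/\mu_\ell$ if $y$ satisfies the constraint on $B^\top y$, and is $-\infty$ otherwise. It is affine in $y$ and convex and continuous in $w$, and $\mathcal Y_\ell$ is compact and convex. The minimax theorem gives
$$
\alpha_\ell=\inf_w\Big\{\max_{y\in\mathcal Y_\ell}y^\top(\beta-Bw)/\mu_\ell+\lambda(\mu_\ell)^{1/2}\|w\|_-\Big\}.
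$$
Both terms are nonnegative and the second is coercive. The infimum is thus attained at some $w_\ell$, where each term is at most $\alpha_\ell$.

Fewer than $\mu_\ell$ rows in $I_\ell$ satisfy $|\beta_j-b_j^\top w_\ell|>\alpha_\ell$. Otherwise the signs of $\mu_\ell$ such residuals would give a $y$ making the first term larger than $\alpha_\ell$.

Put $\nu_\ell=1+(2J+2)(\mu_\ell-1)\ge\mu_\ell$. Counting the discarded rows as well, fewer than $\nu_\ell$ residuals exceed $\alpha_\ell$. Hence $a_m(Z)\le\alpha_\ell$ for $\nu_\ell\le m\le p$. We have $\nu_0=1$, $\nu_{\ell+1}-\nu_\ell=(2J+2)\mu_\ell$ and $\nu_{\bar\ell+1}>p$. It follows that
$$
\Psi(Z)\le(2J+2)\sum_{\ell=0}^{\bar\ell}\mu_\ell\{\alpha_\ell^2\wedge\lambda(\mu_\ell)/n\}.\tag{A.2}
$$

*Step 3: assembling a member of $\Theta$.* Choose $\gamma_\ell\in[0,1]$ with $\gamma_\ell^2\alpha_\ell^2=\alpha_\ell^2\wedge\lambda(\mu_\ell)/n$. Let $D$ be the $p\times p$ matrix whose rows $\mu_\ell,\dots,2\mu_\ell-1$ all equal $\gamma_\ell y_\ell^\top/(2\mu_\ell)$, for $0\le\ell\le\bar\ell$. Its other rows are zero. Put $Z'=DZ$.

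The absolute row sums of $D$ are at most one. By (A.1), so are its absolute column sums. Thus $(|D_{ij}|)$ is dominated entrywise by a doubly stochastic matrix. By Birkhoff's theorem, $D$ is a convex combination of permutation matrices whose nonzero entries have been replaced by numbers in $[-1,1]$. Each of these is a convex combination of signed permutation matrices. Hence $Z'$ satisfies the convex constraint.

Fix one seminorm $g$, and let $x=(g(z_1),\dots,g(z_p))$. For $\mu_\ell\le j<2\mu_\ell$, the row $z'_j$ is a combination of rows in $I_\ell$ with total absolute weight at most one. Therefore
$$g(z_j')\le x_{(2\mu_\ell-1)}\le x_{(j)}.$$
So $Z'$ satisfies each sparsity constraint, and $Z'\in\Theta$.

For the same $j$,
$$\|b_j'\|_+^2+n\beta_j'^2\le\lambda(\mu_\ell)/2\le\{\lambda(j)+\log2\}/2\le\lambda(j).$$
Thus $Z'$ is feasible in (2.1). The sum in (A.2) equals $4\|\beta'\|^2$, which is at most $4\rho(\Theta)$. ∎

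## Appendix B. Proof of Proposition 1

For every nonincreasing nonnegative $\phi$ we have
$$\sum_{\ell=0}^Lm_\ell\phi(m_\ell)\le\tfrac32\sum_{m=1}^p\phi(m).\tag{B.1}$$
We also need the following summation lemma.

**Lemma 1 (Summing over Scales).** *Let $t_0,\dots,t_L\ge0$, $A_\ell=\sum_{i=\ell}^Lt_i$ and $D\ge1$. Suppose $P_0,\dots,P_L$ partition the features, with $|P_\ell|\le Dm_\ell$ and $\|\delta_{P_\ell}\|^2\le Dm_\ell A_\ell^2$. Then*
$$r(\delta)\le6D\sum_{\ell=0}^Lm_\ell\{t_\ell^2\wedge\lambda(m_\ell)/n\}.$$

*Proof.* Let $q$ be the largest index with $t_q^2>\lambda(m_q)/n$, and let $T=\bigcup_{\ell\le q}P_\ell$. Then $|T|\le\frac32Dm_q$, so $|T|\lambda(|T|)\le\frac32Dm_q\lambda(m_q)$. If there is no such index, take $q=-1$ and $T=\emptyset$.

Next, $m_\ell^{1/2}A_\ell=\sum_{i\ge\ell}3^{-(i-\ell)/2}m_i^{1/2}t_i$. Young's convolution inequality gives
$$\|\delta_{T^c}\|^2\le D(1-3^{-1/2})^{-2}\sum_{\ell>q}m_\ell t_\ell^2\le6D\sum_{\ell>q}m_\ell t_\ell^2 .$$
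Adding the two bounds proves the lemma. ∎

*Step 1: the layers.* Any finite family of vectors $b_j\in\mathbb R^K$ has a subfamily $T$ of size at most $2K$ such that
$$(b_j^\top w)^2\le\sum_{i\in T}(b_i^\top w)^2\quad\text{for all members }b_j\text{ and all }w.\tag{B.2}$$
If there are at most $2K$ members, take them all. If all members vanish, take any $2K$ of them. Otherwise work in their span, and choose $|T|=2K$ to maximize the determinant of $M=\sum_{i\in T}b_ib_i^\top$.

Adding an outside vector $b_j$ multiplies this determinant by $1+b_j^\top M^{-1}b_j$. The leverages of the resulting $2K+1$ vectors sum to at most $K$. Removing the one with least leverage therefore multiplies the determinant by at least $1/2$. Maximality gives $b_j^\top M^{-1}b_j\le1$, and (B.2) follows from the Cauchy–Schwarz inequality.

Choose such a set $T_1$ for the rows of $B$. Remove it, choose $T_2$ for the remaining rows, and continue until no rows are left. Put
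$$G_0=\bigcup_{i<9}T_i,\qquad G_\ell=\bigcup_{3^{\ell+1}\le i<3^{\ell+2}}T_i\quad(1\le\ell\le L).$$
These sets partition the features, and $|G_\ell|\le18Km_\ell$.

*Step 2: the residual.* Let $w_\ell$ attain $t_\ell=a_{m_\ell}(Z)$, and define $\delta$ by (2.3). The set $F_\ell=\{j:|\beta_j-b_j^\top w_\ell|>t_\ell\}$ has fewer than $m_\ell$ elements. In particular, $F_0$ is empty.

Let $j\in G_{\ell'}$ and $1\le i\le\ell'$. The set $F_i\cup F_{i-1}$ misses one of $T_1,\dots,T_{2m_i}$, and row $j$ was still present when that set was chosen. On that set, the entries of $B(w_i-w_{i-1})$ are bounded by $2t_{i-1}$. By (B.2),
$$|b_j^\top(w_i-w_{i-1})|\le(8K)^{1/2}t_{i-1}.$$

Place $j$ in $P_\ell$, where $\ell\le\ell'$ is the largest index with $j\notin F_\ell$. If $\ell=\ell'$, then $j\in G_\ell$ and $|\delta_j|\le t_\ell$. Otherwise $j\in F_{\ell+1}$, and telescoping gives $|\delta_j|\le4K^{1/2}A_\ell$. Therefore $|P_\ell|\le21Km_\ell$ and $\|\delta_{P_\ell}\|^2\le66Km_\ell A_\ell^2$. Lemma 1 and (B.1) give $r(\delta)\le594K\Psi(Z)$. ∎

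## Appendix C. Some Useful Lemmas of Theorem 2

Assume (C1) and (C2). Write $\hat B=(\hat\beta^{(1)},\dots,\hat\beta^{(K)})$, $\Xi=\hat B-B$ and $Q=pN=H^2$.

**Lemma 2 (Source Noise).** *For fixed $w$ and $1\le m\le p$, we have $E(\Xi w)_{(m)}^2\lesssim\lambda(m)\|w\|_-^2$. Also $E\Xi_{jk}^2\lesssim1/n_k$.*

*Proof.* The columns of $\Xi$ are independent and centered. We first show that
$$E\Xi_{jk}^q\le(Cq/n_k)^{q/2}\quad\text{for even }q\le2\lceil\lambda(1)\rceil.\tag{C.1}$$

For OLS, $\Xi_{jk}$ has the law of $\sigma_k\{(\Sigma_k^{-1})_{jj}/\chi_\nu^2\}^{1/2}\zeta$. Here $\nu=n_k-p+1$ and $\zeta$ is an independent standard normal variable. Since $p\ge25$, we have $q\le p/2$. Thus $E(\chi_\nu^2)^{-q/2}\le(\nu-q)^{-q/2}\le(4/n_k)^{q/2}$, which gives (C.1).

In the other case, $\Xi_{jk}$ is an average of $n_k$ independent centered products of Gaussian variables with bounded variances. Bernstein's inequality bounds its $L_q$ norm by $C\{(q/n_k)^{1/2}+q/n_k\}$. Since $q\le4n_k$, (C.1) follows again.

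Now symmetrize $\sum_kw_k\Xi_{jk}$ and expand its $q$th power. Only even moments of order at most $q$ remain. By (C.1), these are dominated by the moments of independent $N(0,C/n_k)$ variables. Hence $E(\Xi w)_j^q\le(Cq\|w\|_-^2)^{q/2}$, and
$$E(\Xi w)_{(m)}^2\le\Big\{m^{-1}\sum_jE(\Xi w)_j^q\Big\}^{2/q}\le Cq(p/m)^{2/q}\|w\|_-^2 .$$
Take $q=2\lceil\lambda(m)\rceil$. ∎

**Lemma 3 (Size of the Library).** $|\mathcal L_S|\le Q^{3|S|+2}$.

*Proof.* Let $d=\dim V\le|S|$. The case $d=0$ is trivial. Put $U(m)=\{v\in V:\langle v\rangle_m\le1\}$, and fix a tolerance sequence.

By (2.4), the sets $v+t_\ell U(m_\ell)$ with $v\in\mathcal N_\ell$ are disjoint. They all lie in $5t_{\ell-1}U(3m_\ell)$. Comparing volumes in $V$,
$$|\mathcal N_\ell|\le\Big(\frac{5t_{\ell-1}}{t_\ell}\Big)^d\frac{\operatorname{vol}U(m_{\ell+1})}{\operatorname{vol}U(m_\ell)}.$$
Both ratios telescope over $\ell$. Every $U(m)$ lies between the $\ell_\infty$ balls of $V$ with radii $1$ and $H$. Therefore
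$$\prod_{\ell=1}^L|\mathcal N_\ell|\le(5^LH^2)^d\le Q^{3d}.$$
The number of tolerance sequences is at most $2^{L+\log_2H}\le Q^2$. ∎

**Lemma 4 (Accuracy of the Library).** $E\min_{\theta\in\mathcal L_S}r(\beta-\theta)\lesssim\Psi_S(Z)+\lambda(1)/n$.

*Proof. Step 1: the tolerances.* For $1\le\ell\le L$, let $v_\ell$ attain $d_\ell=\min_{v\in\Lambda}\langle\beta-v\rangle_{m_\ell}$. These numbers are nonincreasing and at most one. Let $t_\ell$ be the smallest power of two that is at least $d_\ell\vee H^{-1}$. With $t_0=1$, this is a tolerance sequence.

Let $m=m_{\ell-1}$, and let $w$ attain $a_m$, computed with weights supported on $S$. Since $\|b_j\|_+\le N^{1/2}$ and $\|w\|_-\le a_m$, we have $\|Bw\|_\infty\le Ha_m$. Hence $\langle\beta-Bw\rangle_m\le a_m+1/H$. The vector $\hat Bw$ is within distance $1/H$ of $\Lambda$. So (2.4) gives
$$d_\ell\le a_m+\langle\Xi w\rangle_m+2/H .$$
By Lemma 2,
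$$E\langle\Xi w\rangle_m^2\lesssim\{\lambda(m)+\lambda(1)/H^2\}\|w\|_-^2\lesssim a_m^2 .$$
Thus $Et_\ell^2\lesssim a_{m_{\ell-1}}^2+H^{-2}$. Using (B.1) and $p/H^2\le1/n$,
$$E\sum_{\ell=0}^Lm_\ell\{t_\ell^2\wedge\lambda(m_\ell)/n\}\lesssim\Psi_S(Z)+\lambda(1)/n.\tag{C.2}$$

*Step 2: successive approximation.* Starting from $f_0=0$, we construct $f_\ell=f_{\ell-1}+u_\ell\in\Lambda$ with $u_\ell\in\mathcal N_\ell$ and
$$\langle\beta-f_\ell\rangle_{3m_\ell}\le3t_\ell.\tag{C.3}$$
This holds at $\ell=0$. If it holds at $\ell-1$, then (2.4) gives
$$\langle v_\ell-f_{\ell-1}\rangle_{2m_\ell}\le t_\ell+3t_{\ell-1}\le4t_{\ell-1}.$$
By maximality of $\mathcal N_\ell$, some $u_\ell\in\mathcal N_\ell$ satisfies $\langle v_\ell-f_{\ell-1}-u_\ell\rangle_{2m_\ell}\le2t_\ell$. Adding $\beta-v_\ell$ gives (C.3).

*Step 3: clipping.* Define $\theta$ by (2.5) with these $u_\ell$. Place $j$ in $P_\ell$, where $\ell$ is the largest index such that $|\beta_j-f_{ij}|\le3t_i$ for all $i\le\ell$. By (C.3), $|P_\ell|\le9m_\ell$ for $\ell<L$. Also $|P_L|\le p\le3m_L$.

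Let $j\in P_\ell$. For $1\le i\le\ell$ we have $|u_{ij}|\le3t_i+3t_{i-1}\le6t_{i-1}$, so these terms are not clipped. Consequently,
$$|\beta_j-\theta_j|\le3t_\ell+6\sum_{i>\ell}t_{i-1}\le9A_\ell .$$
Apply Lemma 1 with $D=729$, and then (C.2). ∎

## Appendix D. Proof of Theorem 2

Condition on the source data. Let $\mathbb X$, $\mathbb Y$ and $\varepsilon$ be the target design matrix, response vector and error vector.

We use a standard bound (Davidson and Szarek, 2001, Theorem II.13). Consider an $n\times k$ standard Gaussian matrix with $k\le n$. Its smallest singular value is below $\sqrt n-\sqrt k-t$ with probability at most $e^{-t^2/2}$. Its largest exceeds $\sqrt n+\sqrt k+t$ with at most the same probability.

*Step 1: the models.* A model is a triple $M=(S,\theta,T)$ with $\theta\in\mathcal L_S$ and $\Delta_M=\Delta(S,|T|)\le n/64$. Let $V_M$ be the span of $\theta-\beta$ and the vectors supported on $T$. Then $\dim V_M\le\Delta_M$. Lemma 3 and $\binom ps\le e^{s\lambda(s)}$ give
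$$\sum_Me^{-\Delta_M}\le Q^{-1}\sum_{k\ge0}(K/Q)^k\sum_{s\ge0}e^{-s}\le1.$$

Let $\mathcal E$ be the event that $\|\mathbb Xu\|^2\ge nC_{\min}\|u\|^2/4$ for all models $M$ and all $u\in V_M$. Take $t=\sqrt n/4$ in the singular value bound. One model fails with probability at most $e^{-n/32}\le e^{-\Delta_M}e^{-n/64}$. Hence $P(\mathcal E^c)\le e^{-n/64}$.

Let $\Pi_M$ be the projection onto $\mathbb XV_M$, and put $W=\max_M\{\|\Pi_M\varepsilon\|^2-6\sigma^2\Delta_M\}$. The chi-square moment generating function gives
$$E(e^{W/(4\sigma^2)}\mid\mathbb X)\le\sum_M2^{\Delta_M/2}e^{-3\Delta_M/2}\le1 .$$
By Jensen's inequality, $E(W\mid\mathbb X)\le0$.

*Step 2: comparison with a fixed candidate.* Fix $S$. Let $\theta^*$ minimize $r(\beta-\theta)$ over $\mathcal L_S$, and let $T^*$ attain $r(\beta-\theta^*)$. Let $\gamma^*$ equal $\beta$ on $T^*$ and $\theta^*$ elsewhere. With $\Delta^*=\Delta(S,|T^*|)$,
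$$\|\gamma^*-\beta\|^2+\Delta^*/n\le2r(\beta-\theta^*)+(4|S|+3)\log Q/n.\tag{D.1}$$
We show that the conditional risk is at most a constant times the left side. If $\Delta^*>n/64$, this holds because the loss is at most 4. So assume that $(S,\theta^*,T^*)$ is a model.

Let $\hat\gamma$ be the minimizing value of $\theta+\delta$, and let $\hat M$ be its model. Since $\hat\gamma-\beta\in V_{\hat M}$,
$$\|\mathbb Y-\mathbb X\hat\gamma\|^2-\|\varepsilon\|^2\ge\tfrac12\|\mathbb X(\hat\gamma-\beta)\|^2-2\|\Pi_{\hat M}\varepsilon\|^2 .$$
Comparing the values of (2.6) at $\hat\gamma$ and $\gamma^*$ gives
$$\tfrac12\|\mathbb X(\hat\gamma-\beta)\|^2\le2W+\|\mathbb Y-\mathbb X\gamma^*\|^2-\|\varepsilon\|^2+12C_{\max}\Delta^*.\tag{D.2}$$
Given $\mathbb X$, the right side has expectation at most $\|\mathbb X(\gamma^*-\beta)\|^2+12C_{\max}\Delta^*$. The event $\mathcal E$ depends only on $\mathbb X$, and projection onto the unit ball does not increase the loss. The conditional risk is therefore at most
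$$C\{\|\gamma^*-\beta\|^2+\Delta^*/n\}+4e^{-n/64}.$$
The last term is $O(1/n)$. Taking expectations in (D.1) and using Lemma 4 proves the risk bound.

*Step 3: computation.* The sets $\mathcal N_\ell$ are found by scanning at most $(9pQ)^K$ lattice points. All libraries can thus be built in $Q^{O(K)}$ operations. It remains to replace the subset search over $\delta$.

We use Theorem 1 of Jain et al. (2014). Let $f$ be a least squares criterion whose curvature lies in $[\alpha,\alpha']$ along all $(2s'+s)$-sparse directions, where $s'\ge32(\alpha'/\alpha)^2s$. Run iterative hard thresholding from zero at level $s'$, with step size $2/(3\alpha')$. In $O[(\alpha'/\alpha)\log\{2+f(0)\}]$ iterations it returns an $s'$-sparse vector with $f\le\min_{\|\delta\|_0\le s}f(\delta)+1$.

Put $\kappa=\lceil32(16C_{\max}/C_{\min})^2\rceil$. For each $(S,\theta,s)$ with $\kappa\Delta(S,s)\le n/64$, apply this method to the profiled responses with $s'=\kappa s$. Then minimize (2.6) over the outputs. They are feasible, because $\Delta(S,\kappa s)\le\kappa\Delta(S,s)$.

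Let $k$ be the largest value of $(3\kappa s)\wedge p$ that occurs. Then $k\lambda(k)\le3n/128$. Apply the singular value bound with $t=\sqrt n/4$, and take a union bound over supports. With probability at least $1-2e^{-n/128}$,
$$C_{\min}/4\le\|\mathbb Xu\|^2/(n\|u\|^2)\le4C_{\max}\quad\text{for all nonzero }k\text{-sparse }u .$$
This event depends only on $\mathbb X$. On it, if $\kappa\Delta^*\le n/64$, inequality (D.2) holds with its last term replaced by $12C_{\max}\kappa\Delta^*+1$. If $\kappa\Delta^*>n/64$, the risk bound is again trivial. Step 2 therefore applies to the variant.

Finally, $\|\theta\|_\infty\le6L$, so $Ef(0)$ is polynomial in $Q$. The expected operation count is $Q^{O(K)}$. ∎

## Appendix E. Proof of Corollary 1

If $s=0$, then $\beta=\delta$ and we use zero weights in (2.2). Otherwise, order the sources so that $x_k=|w_k|/\sqrt{n_k}$ is nonincreasing.

Given $m$, let $i\ge0$ satisfy $is<\lceil m/2\rceil\le(i+1)s$. Set the first $i\wedge K$ weights to zero. The resulting residual differs from $\delta$ in at most $is$ coordinates, and $m-is\ge\lceil m/2\rceil$. Hence
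$$a_m^2\le\delta_{(\lceil m/2\rceil)}^2+\lambda(1)\sum_{k>i}x_k^2 .$$
Each $i$ corresponds to at most $2s$ values of $m$. Therefore
$$\Psi(Z)\le2\sum_j\{\delta_j^2\wedge\lambda(1)/n\}+2s\lambda(1)\sum_kkx_k^2 .$$
The first sum is at most each of $s_\delta\lambda(1)/n$, $h\{\lambda(1)/n\}^{1/2}$ and $h^2$. Since $kx_k\le\sum_ix_i$, the second sum is at most $(\sum_kx_k)^2$. Apply Theorem 2. ∎

## Appendix F. Proof of Theorem 3

Let $Z$ be feasible in (2.1). An elementary class containing $Z$ is closed under permuting rows and multiplying them by numbers in $[-1,1]$. Under (C1), the laws of the full data at two parameters satisfy
$$
\mathrm{KL}(P_{Z'}\,\|\,P_{Z''})\le\frac{C_{\max}}{2C_{\min}}\sum_j\big\{\|b_j'-b_j''\|_+^2+n(\beta_j'-\beta_j'')^2\big\}.\tag{F.1}
$$
The testing inequalities used below are in Chapter 2 of Tsybakov (2009).

One of the sets $\{j\le p/4\}$ and $\{j>p/4\}$ carries at least half of $\|\beta\|^2$. Call it $I$. For $j\in I$, put $p_j=\lfloor(p/j)^{1/2}\rfloor$ in the first case and $p_j=1$ in the second. In both cases,
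$$\sum_{j\in I}p_j\le p,\qquad\lambda(j)\le4\log(2p_j).$$

Give each $j\in I$ its own block of $p_j$ rows, and put $\omega^2=C_{\min}/(32C_{\max})$. Independently for each $j$, place $\pm\omega z_j$ in one row of its block, with uniform sign and position. Set all other rows to zero. This defines a prior on $\Theta$.

Condition on all blocks except that of $j$. There remain $M=2p_j$ equally likely hypotheses. By (F.1), their pairwise divergences are at most $(\log M)/4$. Every test then errs with probability at least $1/4$. This follows from Fano's inequality when $M\ge4$, and from Pinsker's inequality when $M=2$.

The target vectors of these hypotheses are at least $\sqrt2\,\omega|\beta_j|$ apart on the block. Thus the Bayes risk on the block is at least $\omega^2\beta_j^2/8$. Summing over $I$ gives $R(\Theta)\ge\omega^2\|\beta\|^2/16$. Take the supremum over feasible $Z$. ∎

## Appendix G. Proof of Theorem 5

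Let $M\ge2$ be an integer, to be chosen at the end, and put $C_\Gamma=2M^2$. Define
$$L'=\lfloor n/K\rfloor\wedge\Big\lfloor\frac{\log\{p/(2K)\}}{2\log M}\Big\rfloor\ge1 .$$
Then $KL'/n\ge c_M\{1\wedge K\log(p/K)/n\}$, where $c_M>0$ depends only on $M$.

*Step 1: a hard family.* Choose disjoint groups $I_{k\ell}$ of $M^{2\ell}$ rows, for $1\le k\le K$ and $1\le\ell\le L'$. They fit because $2KM^{2L'}\le p$. Let $\mathbf e_k$ be the $k$th unit vector of $\mathbb R^K$. For $\tau\in\{\pm1\}^{K\times L'}$, define $Z_\tau$ by
$$b_j=n^{-1/2}M^{-\ell}\mathbf e_k,\qquad\beta_j=\tau_{k\ell}n^{-1/2}M^{-\ell}\qquad(j\in I_{k\ell}),$$
with all other rows zero. Since $KL'\le n$, we have $Z_\tau\in\Theta_0$.

The sources do not depend on $\tau$. Flipping one sign moves $\beta$ by $2n^{-1/2}$ within one group. By (F.1), the resulting divergence is at most $2C_{\max}/C_{\min}$. Assouad's lemma gives
$$\max_\tau E_{Z_\tau}\|\tilde\beta-\beta\|^2\ge c_1KL'/n\tag{G.1}$$
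for every estimator, with $c_1$ independent of $M$.

*Step 2: a convex class around each member.* Put $\eta_\ell=2n^{-1/2}M^{-\ell-1}$ for $\ell\ge0$. Let $w_\ell$ be the $\ell$th column of $\tau$ for $1\le\ell\le L'$, and let $w_\ell=0$ for $\ell>L'$. The function
$$F(b,y)=\sup_{\ell\ge1}\max\{\eta_\ell|y-b^\top w_\ell|-\eta_\ell^2,\ 0\}$$
is finite, convex and even. Hence
$$\Theta_\tau=\Big\{Z\in\Theta_0:\ \sum_jF(z_j)\le\frac{4KL'}{M^2n},\ \ \|\beta\|_\infty\le\eta_0/2\Big\}$$
is elementary of order 0.

Consider a row of $Z_\tau$ in $I_{ki}$. It satisfies $|\beta_j-b_j^\top w_\ell|\le\eta_{i-1}$ for all $\ell$, and this residual vanishes at $\ell=i$. Only indices $\ell>i$ can contribute to $F$. Therefore
$$F(z_j)\le\eta_{i+1}\eta_{i-1}=4M^{-2i-2}/n .$$
Summing over the groups shows that $Z_\tau\in\Theta_\tau$.

*Step 3: each class is easy when known.* Let $Z\in\Theta_\tau$, and let $\hat b_j$ be the $j$th row of the source OLS estimate. Let $\check\beta_j$ minimize $F(\hat b_j,y)$ over $|y|\le\eta_0/2$. Put $x=|\check\beta_j-\beta_j|\le\eta_0$. For every $\ell\ge1$,
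$$\eta_\ell x-2\eta_\ell^2\le F(\hat b_j,\check\beta_j)+F(\hat b_j,\beta_j)\le2F(\hat b_j,\beta_j).$$
If $x>0$, choose $\ell\ge1$ with $\eta_\ell\le x/4<M\eta_\ell$. This gives
$$x^2\le16MF(\hat b_j,\beta_j)\le16M\{F(z_j)+\eta_1\|\hat b_j-b_j\|_1\}.$$
By Lemma 2, $\sum_jE\|\hat b_j-b_j\|_1\lesssim Kp^{-1/2}\le Kn^{-1/2}$. Summing over $j$,
$$R(\Theta_\tau)\le C_1KL'/(Mn),$$
with $C_1$ independent of $M$.

Choose $M\ge2\Gamma C_1/c_1$, and let $\tau$ attain the maximum in (G.1). Then
$$\sup_{Z\in\Theta_\tau}E\|\tilde\beta-\beta\|^2\ge\Gamma R(\Theta_\tau)+c_1KL'/(2n).$$
The theorem follows with $c_\Gamma=c_1c_M/2$. ∎
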